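# Limits of path smoothing in MPC-based motion planning for a non-holonomic robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) with an artificial steady state on a reference path is known to reach its target, and has been observed to shortcut inefficient paths. We study how far this observation can be turned into a guarantee. The setting is an exactly sampled differential wheeled robot in the empty plane, with globally optimal MPC solutions, a fixed prediction time, and a small sampling period $h$.

For box input constraints with a horizon shorter than a quarter turn, and for wheel speed limits with any horizon, we construct followable paths on which $\Omega(h^{-2})$ steps pass before the target is within the horizon, although $O(h^{-1})$ steps suffice to reach it. With a parametrization adapted to the costs, this holds for every weight on the offset cost. If the input set is instead close to a disc and the weight is large enough for the given path, then $O(h^{-1})$ steps bring the target within the horizon for every continuous path in a fixed bounded region, regardless of its length.

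## I. Introduction

MPC is widely used as a local planner that refines the output of a global path planner. Schemes with an artificial reference are attractive here because the target need not be reachable within the prediction horizon. The classical analysis requires convexity [2]. Non-convex domains can be handled by including a path planning problem in the offset cost [3], [4], or by following a given path [5], [6].

Lorenzen, Alamo, Mammarella, and Dabbene [1] constrain only the artificial steady state to lie on the path. They prove convergence to the target under assumptions that admit non-holonomic robots. Their simulations also show the robot cutting corners, from which they conclude that a rough global path needs no separate smoothing.

This second property has not been quantified. The theorem in [1] gives no bound on the travel time. The finite-time result for the related governor in [6] rests on a minimal increment of the path variable, and thus depends on the path. A controller that removes the detours of any path should admit a bound that depends only on the region the path occupies. We are not aware of such a bound for the scheme in [1], or of an obstruction to one.

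We show that the answer depends on the shape of the input set. For the robot and box constraints of [1], with a horizon shorter than a quarter turn, the worst-case travel time diverges as the sampling is refined. No choice of stage cost or offset weight prevents this. If the box is replaced by its inscribed disc, then for large weights the time needed to bring the target within the horizon is bounded independently of the path length and the sampling period. Removing admissible inputs can therefore speed up the closed loop by an arbitrarily large factor.

The upper bound uses the length estimate for self-contracted curves [7], [8], which has been extended to a ball-avoidance condition in the Euclidean plane in [9]. It also adapts the semiconcavity argument for optimal control problems without singular minimizers [10]. The lower bound is related in spirit to [11], where bounded curves of infinite length in $\mathbb R^3$ are built under the condition that a forward cone avoids their past.

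Section II introduces the model and Section III states the results. Section IV constructs the paths of the lower bound, and Section V lists the open cases. The proofs are given in the appendix.

## II. Problem Setup

The robot has state $x=(q,\theta)\in\mathbb R^2\times\mathbb R$, input $u=(v,\omega)\in U$, and dynamics
$$
\dot x=G(x)u=(v\,e(\theta),\ \omega),\qquad e(\theta)=(\cos\theta,\sin\theta). \tag{1}
$$
Let $\Phi_u^t$ be the flow for a constant input $u$. The sampled system is $x_{k+1}=\Phi_{u_k}^h(x_k)$. We use this exact discretization in place of the Runge–Kutta approximation simulated in [1].

For a horizon of $N$ steps, $T=Nh$ is the prediction time. Throughout, $T$ is fixed and $N$ is large.

After scaling length and time, separate bounds on $v$ and $\omega$, as in [1], and bounds on the two wheel speeds give, respectively,
$$
U_\square=\{|v|\le1,\ |\omega|\le 1\},\qquad U_\diamond=\{|v|+|\omega|\le1\}.
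$$
In these units, $T$ is the largest angle through which the robot can turn within one horizon. With $\mathbb D$ the closed unit disc, we call $U$ *$\eta$-round* if $(1-\eta^2)\mathbb D\subseteq U\subseteq\mathbb D$.

Let $R(x)$ be the set of states that the sampled system can reach from $x$ in $N$ steps. Let $d(x,y)$ be the minimum time from $x$ to $y$ for (1) with measurable inputs in $U$.

A global planner supplies a path $p:[0,1]\to\mathbb R^3$ ending at the target $p(1)$. We denote by $\nu(p)$ the least number of Euclidean unit balls covering its image. This number is uniformly bounded over all paths in a bounded region.

**Assumption 1.**

1. The set $U=-U$ is compact and convex, and $\frac12\mathbb D\subseteq U\subseteq2\mathbb D$.
2. The path $p$ is continuous and $p(0)=x_0$.
3. The stage cost $\ell:\mathbb R^5\to\mathbb R_{\ge0}$ and the offset cost $V_o:[0,1]\to\mathbb R_{\ge0}$ are continuous and positive definite, and $V_o$ is convex.

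In particular, $d$ is a metric and $V_o$ is strictly increasing.

*Remark.* We assume that there are no obstacles. The results are unchanged if all states within distance $2T$ of the path are collision-free, since no prediction leaves that neighborhood.

## III. Main Results

### A. MPC Algorithm

At time $k$, the scheme of [1] solves
$$
\begin{aligned}
V_N(x_k)=\min\ &\sum_{l=0}^{N-1}\ell\big(x_{l|k}-p(s),u_{l|k}\big)+w\,V_o(1-s)\\
\text{s.t. }&x_{0|k}=x_k,\quad x_{l+1|k}=\Phi^h_{u_{l|k}}(x_{l|k}),\quad u_{l|k}\in U,\\
&x_{N|k}=p(s),\quad s\in[0,1],
\end{aligned}\tag{2}
$$
and applies the first input. We have made the offset weight $w>0$ explicit. A feasible point of (2) is called a *plan*. Global minimizers exist, and all results hold for any choice among them.

Staying at rest is a plan at time $0$, and a shifted plan is again a plan. Hence
$$
V_N(x_{k+1})\le V_N(x_k)\le wV_o(1). \tag{3}
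$$

The purpose of the path is to bring the target within the horizon. We therefore study
$$
K=\inf\{k\ge0:\ p(1)\in R(x_k)\},
$$
the first step at which standard MPC with a terminal equality constraint at the target is feasible. The corresponding time is $Kh$. The final approach after step $K$ is not considered.

### B. Lower Bound

**Theorem 1.** *Let $T>0$ and $0<\varepsilon\le0.1$. Suppose that $U=U_\diamond$, or that $U=U_\square$ and $T+3\varepsilon<\pi/2$. For every sufficiently large $N$, there is a trajectory $P:[0,S]\to\mathbb R^3$ of (1) with piecewise constant inputs in $U$, contained in a ball whose radius depends only on $T$, such that*
$$
d(P(0),P(S))\le T+12\varepsilon
$$
*and the following holds for all costs $\ell,V_o$ satisfying Assumption 1.*

*(a) For every increasing homeomorphism $\chi:[0,1]\to[0,S]$ and all sufficiently large $w$, the closed loop for $p=P\circ\chi$ satisfies*
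$$
K\ge\frac{\varepsilon^2}{4h^2}. \tag{4}
$$
*For $U=U_\square$, the robot drives a distance of at least $\varepsilon^2/(8h)$ before step $K$.*

*(b) There is a piecewise linear such $\chi$, depending on the costs, for which (4) holds for every $w>0$.*

The path in (b) is Lipschitz, so the convergence theorem of [1] applies to it whenever $\ell$ satisfies the controllability assumption made there. The robot then converges, but its travel time exceeds the minimum by a factor of order at least $N$. This remains true if the weight is tuned after the path is known.

### C. Upper Bounds

**Theorem 2.** *For every $T>0$ there are $\eta,C,N_0>0$ with the following property. If Assumption 1 holds and $N\ge N_0$, then there is $w_0$, depending on the path, $N$, $U$, and the costs, such that for all $w\ge w_0$:*

*(a) If $U$ is $\eta$-round, then $K\le C\,\nu(p)/h$.*

*(b) If $U\in\{U_\square,U_\diamond\}$ and $T<\pi$, then $K\le C\,\nu(p)/h^3$.*

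Neither bound involves the length of the path, which may be infinite. The order $\nu(p)/h$ in (a) is optimal, as long straight paths show.

The paths of Theorem 1 have $\nu(p)$ bounded in terms of $T$. On these same paths, with the same costs and large $w$, replacing $U_\square$ by its subset $\mathbb D$ reduces $K$ from $\Omega(N^2)$ to $O(N)$. Linear input constraints can be retained, since a regular polygon inscribed in $\mathbb D$ with a sufficiently large even number of vertices is $\eta$-round. That number depends only on $T$.

## IV. Illustrative Example

This section constructs the path of Theorem 1. We first prescribe a slow closed-loop motion and then build a path that enforces it.

### A. The Enforced Motion

Define two vertices of the input set by
$$
A=(1,-1),\ B=(1,1)\quad\text{for }U_\square,\qquad A=(0,-1),\ B=(1,0)\quad\text{for }U_\diamond .
$$
Let $h\le\min\{\varepsilon/10,T/4\}$ and $M=\lfloor\varepsilon/h\rfloor$. Let $a_0,\dots,a_{n-1}$ consist of $\lfloor M/4\rfloor$ repetitions of
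$$
\underbrace{A,\dots,A}_{M},\ B,\ B,\ \underbrace{-A,\dots,-A}_{M},\ B,\ B .
$$
Set $z_0=0$ and $z_{k+1}=\Phi_{a_k}^h(z_k)$. The robot thus sweeps back and forth, advancing by only two steps between sweeps. Since $n\ge(M-3)(M+2)/2$ and $\varepsilon/h\ge10$,
$$
n-1\ge\varepsilon^2/(4h^2). \tag{5}
$$

The input $B$ is used for a total time of at most $\varepsilon$. All headings lie in $[-\varepsilon,\varepsilon]$, and in $[-\varepsilon,0]$ for $U_\diamond$. With $\perp$ denoting rotation by $\pi/2$, we have
$$
\tfrac{d}{dt}\big(q-e(\theta)^\perp\big)=(v+\omega)\,e(\theta). \tag{6}
$$
For $U_\square$, the right-hand side vanishes under $\pm A$. From this identity for $U_\square$, and directly for $U_\diamond$, every $z_k$ satisfies $|q_1|\le3\varepsilon$ and $|q_2|\le2.5\varepsilon^2$.

Hence $z_n$ can be reached from $z_0$ by a parking maneuver. The robot turns to heading $\varepsilon$, drives the signed distance $q_2/\sin\varepsilon$, turns back, corrects $q_1$, and turns to the final heading. Adding the five durations gives
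$$
d(z_0,z_n)\le(1+2.6+1+5.6+1)\,\varepsilon\le12\varepsilon. \tag{7}
$$

### B. The Reference Path

Let $\tau=T-h$ and define the curves
$$
b_k(r)=\Phi_B^{\tau+r}(z_{k+1}),\qquad k=0,\dots,n-1.
$$
The state $b_k(0)$ is reached from $z_k$ by the inputs $a_k,B,\dots,B$. Lemma 1 in the appendix shows that there is no other way to reach it in time $T$. It also shows that no other $b_i(r)$ with $i\ge k$ and $r\ge0$ is reachable from $z_k$ in that time. By continuity of $d$, we can fix $r_*\in(0,T/4)$ with
$$
d(z_k,b_i(r))>T\qquad\text{for all } i>k,\ r\ge-r_*.
$$

Let $\Omega$ be the half-space $\{\theta>T+\varepsilon\}$ for $U_\square$, and $\{q_1>T+\varepsilon\}$ for $U_\diamond$. No point of $\Omega$ is reachable from any $z_k$ in time $T$. Moreover, $b_k(\bar r)\in\Omega$ for $\bar r=T+1$.

The trajectory $P$ starts at $z_0$, applies $a_0$ for time $h$, and then applies $B$ until it reaches $b_0(\bar r)$. For $k=1,\dots,n-1$, it continues as follows.

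1. It moves from $b_{k-1}(\bar r)$ to $b_k(\bar r)$ inside $\Omega$, by a left turn on the spot of at most $2\pi$, a straight drive, and a second turn.
2. It applies $-B$ until it reaches $b_k(-r_*)$.
3. It applies $B$ until it reaches $b_k(\bar r)$. For $k=n-1$, it stops at the target $b_{n-1}(0)$ instead.

This trajectory stays in a ball whose radius depends only on $T$, and (7) gives $d(P(0),P(S))\le T+12\varepsilon$.

Let $t_k$ be the time at which $P$ passes $b_k(0)$ while moving forward along $b_k$. Then $t_{n-1}=S$, $t_{k+1}-r_*>t_k+1$, and
$$
P(t_k+r)=b_k(r)\ \text{ for }r\in[-r_*,0],\qquad d(z_k,P(t))>T\ \text{ for }t>t_k. \tag{8}
$$
Thus $P(t_k)$ is the last point of the path reachable from $z_k$, and heading for it takes the robot to $z_{k+1}$.

The mechanism is easiest to see for $U_\diamond$. A turn by $h$ costs a full step of forward motion, so the robot can only ever reach one new curve $b_k$. For a round input set, a small turn made while driving costs only a second-order amount of time, and the mechanism disappears.

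## V. Conclusions and Future Work

The smoothing observed in [1] becomes a guarantee for nearly round input sets and large offset weights. It fails in the worst case for wheel speed limits, and for box constraints with $T<\pi/2$, even when the path is followable and there are no obstacles.

Several questions remain open. Where Theorems 1 and 2(b) both apply, the worst-case number of steps lies between orders $N^2$ and $N^3$, and we have not determined the exponent. The lower bound does not cover the box with $T\ge\pi/2$. For the turn rate in [1], it covers prediction times up to about $0.82$ s, whereas the first example there uses $2$ s. Finally, our paths are adversarial and depend on $N$, so the behavior on typical outputs of sampling-based planners is a separate question.

## Appendix

Below, $c,C>0$ denote constants that depend only on $T$ and may change from line to line. The period $h$ is sufficiently small in terms of $T$, and of $\varepsilon$ or $\eta$ where these occur. The stage costs of any plan sum to at most
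$$
L=N\max\{\ell(x,u):\|x\|\le2T,\ u\in U\}.
$$

Let $|\cdot|_U$ be the norm with unit ball $U$. Time-optimal inputs exist by Filippov's theorem. By rescaling time, $d(x,y)\le\int|u|_U\,dt$ for every bounded input steering $x$ to $y$. Furthermore,
$$
\|x-y\|\le2d(x,y),\qquad d(x,y)\le C\|x-y\|^{1/2}\ \text{ if }\|x-y\|\le1. \tag{9}
$$
The second bound follows from the parking maneuver with turning angle $\|x-y\|^{1/2}$.

The *spread* of a trajectory is its diameter in the metric $d$. For a function on $[0,T]$, a bar denotes its average over each sampling interval.

We first prove six lemmas. Lemmas 1–3 are needed for Theorem 1, and Lemmas 2–6 for Theorem 2.

**Lemma 1.** *In the setting of Theorem 1 and Section IV, let $k\le i$ and $r\ge0$. If a measurable input in $U$ steers $z_k$ to $b_i(r)$ in time $T$, then $i=k$ and $r=0$. Moreover, this input equals $a_k$ on $[0,h]$ and $B$ on $[h,T]$, almost everywhere.*

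*Proof.* Consider the reference motion from $z_k$ that applies $a_k,\dots,a_i$ and then $B$ for time $r$. Let $\alpha$ and $\beta$ be its initial and final headings. Let $T_A$ and $T_B$ be the times it spends with inputs $\pm A$ and $B$. Then $T_A$ is a multiple of $h$, and
$$
T_A+T_B=(i-k+1)h+r.
$$
For the first claim it suffices to show $T_A+T_B\le h$. Note that if $T_B<2h$, the reference motion cannot use both $A$ and $-A$. Below, $(q,\theta)$ and $(v,\omega)$ refer to the trajectory in the statement.

*Case $U_\diamond$.* Let $g$ be the displacement of the reference motion in direction $e(\beta)$, so that $g\ge0.9\,T_B$. Then
$$
T\ge\int_0^T|\omega|\,dt+\int_0^T v\cos(\theta-\beta)\,dt\ge|\alpha-\beta|+g+\tau .
$$
Hence $T_B<2h$, so $|\alpha-\beta|=T_A$ and $T_A+g\le h$. If $T_A\ge h$, this gives $T_A=h$ and $T_B=0$. If $T_A=0$, then $T_B=g\le h$. This proves the first claim.

In either case, equality holds throughout the display. Thus $|v|+|\omega|=1$ almost everywhere, $\theta$ is monotone, and $v\ge0$ vanishes unless $\theta=\beta$. This determines the input.

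*Case $U_\square$.* The heading moves from $\alpha$ to $\beta+\tau$ at rate at most one. Therefore $\beta-\alpha\le h$ and
$$
\theta(t)\ge\underline\theta(t):=\max\{\alpha-t,\ \beta-h+t\}.
$$
The function $\underline\theta$ is the heading obtained by applying $A$ for time $(\alpha-\beta+h)/2\in[0,T]$ and $B$ afterwards. Its minimum is $\mu=(\alpha+\beta-h)/2$.

Both $\theta$ and $\underline\theta$ take values in $[-2\varepsilon,T+\varepsilon]$. On this interval, $F(\vartheta)=\cos(\vartheta+2\varepsilon)$ is positive and strictly decreasing. Hence
$$
e(-2\varepsilon)\cdot(q(T)-q(0))=\int_0^TvF(\theta)\,dt\le\int_0^TF(\underline\theta)\,dt, \tag{10}
$$
with equality only if $v=1$ almost everywhere and $\theta=\underline\theta$.

The two trajectories compared in (10) have the same initial and final headings. The inequality therefore also holds for their increments of $q-e(\theta)^\perp$. Let $g$ be the integral of $F$ along the $B$-parts of the reference motion. By (6), inequality (10) is equivalent to
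$$
2g+2\int_\beta^{\beta+\tau}F\le2\int_\mu^{\beta+\tau}F,\qquad\text{that is,}\qquad g\le\int_\mu^\beta F. \tag{11}
$$
The reference headings lie in $[-\varepsilon,2\varepsilon]$, so $g\ge0.9\,T_B$. It follows that $\beta\ge\mu$ and
$$
0.9\,T_B\le\beta-\mu=(\beta-\alpha+h)/2\le h .
$$
In particular, $T_B<2h$. If the reference motion does not use $A$, then $T_A+T_B=\beta-\alpha\le h$. If it does, then $T_A\ge h$ and $0.9\,T_B\le(T_B-T_A+h)/2$, which forces $T_B=0$ and $T_A=h$. This proves the first claim.

If $a_k\in\{A,B\}$, then (11) is an equality, and the equality case of (10) determines the input. If $a_k=-A$, the heading must increase by $T$, so $\omega=1$. The displacement in direction $e(\beta)^\perp$ is then $\int_0^Tv(t)\sin(t-h)\,dt$. The stated input has $v=\operatorname{sign}(t-h)$ and is the unique maximizer of this integral, so no other input has the same endpoint. ∎

Next, let $E(x,u)$ be the state of (1) at time $T$. Its derivative with respect to the input is
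$$
\delta u\mapsto\int_0^TH\,\delta u\,dt,\qquad H(t)=\begin{bmatrix}e(\theta(t))&(q(T)-q(t))^\perp\\0&1\end{bmatrix},
$$
and $D_xE\;G(x)=H(0)$. For inputs in $2\mathbb D$, the matrix $H$ is bounded by $C$ and $C$-Lipschitz. Near such inputs, the first and second derivatives of $E$ are bounded by $C$ when inputs carry the supremum norm.

**Lemma 2.** *Let $u:[0,T]\to2\mathbb D$ steer $x$ to $y$ with spread at least $T/16$.*

*(a) For all $\lambda\in\mathbb R^3$, $\int_0^T\|H^\top\lambda\|^2dt\ge c\|\lambda\|^2$.*

*(b) If $\Delta=\|x'-x\|+\|y'-y\|\le c$, there is $\delta u$, constant on sampling intervals, with $\|\delta u\|_\infty\le C\Delta$ and $E(x',u+\delta u)=y'$.*

*Proof.* Suppose that $H^\top\lambda\equiv0$ with $\lambda=(\lambda_q,\lambda_\theta)\ne0$. Evaluating at $t=T$ gives $\lambda_\theta=0$. The first column then shows that $\theta$ is constant, and the second that $q$ is constant. So the integral in (a) is positive for every non-constant trajectory and every $\lambda\neq0$.

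By invariance under rigid motions, we may take $x=0$. By (9), the Euclidean diameter of the trajectory is at least some $c>0$. The trajectories from $0$ with inputs in $2\mathbb D$ and diameter at least $c$ form a compact set in the uniform norm. The integral is continuous on this set, and (a) follows.

For (b), set $\delta u=\bar H^\top\zeta$ with $\zeta\in\mathbb R^3$. The derivative of the endpoint with respect to $\zeta$ at $(x',\zeta)=(x,0)$ is
$$
\int H\bar H^\top dt=\int HH^\top dt+O(h).
$$
By (a), its inverse is bounded by $C$. The implicit function theorem, with the uniform derivative bounds above, gives the claim. ∎

**Lemma 3.** *Let $\rho\in(0,1)$, and let $u:[0,T]\to(1-\rho)U$ steer $x$ to $y$ with spread at least $T/8$. If*
$$
\|x'-x\|+h\int_0^T\|u-\bar u\|\,dt\le c\rho,
$$
*then $y\in R(x')$.*

*Proof.* Let $\tilde\theta$ be the heading under $\bar u$. It agrees with $\theta$ at the sampling instants. On a sampling interval $I$, it differs from $\theta$ by at most $m_I=\int_I\|u-\bar u\|\,dt$. With $t_I$ the left endpoint of $I$, the two position increments differ by
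$$
\int_Iv\,\big(e(\theta)-e(\tilde\theta)\big)\,dt+\int_I(v-\bar v)\big(e(\tilde\theta)-e(\tilde\theta(t_I))\big)\,dt,
$$
which has norm at most $4hm_I$. Hence $\|E(x,\bar u)-y\|\le4h\int\|u-\bar u\|\,dt$.

The two trajectories also stay within $Ch$ of each other, so by (9) the averaged one has spread at least $T/16$. For $c$ small, Lemma 2(b) yields a sampled correction with $\|\delta u\|_\infty\le\rho/2$ and $E(x',\bar u+\delta u)=y$. By convexity, $\bar u+\delta u\in(1-\rho)U+\frac\rho2\mathbb D\subseteq U$. ∎

**Lemma 4.** *Let $T/2\le d(x,y)\le T$, and let $u$ be a time-optimal input from $x$ to $y$, slowed down uniformly to last for time $T$.*

*(a) If $\|x'-x\|\le c$, then $d(x',y)\le d(x,y)+C\|x'-x\|$.*

*(b) If $U$ is $\eta$-round with $h\le\eta\le c$, then $\int\|u-\bar u\|\,dt\le C\eta$. Moreover, there is $\zeta\in\mathbb R^3$ with $\|\zeta\|\le C$ and $\|G(x)^\top\zeta\|\le1+2\eta^2$ such that, for $\|x'-x\|\le2\eta$,*
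$$
d(x',y)\le d(x,y)-\zeta\cdot(x'-x)+C\eta\|x'-x\|. \tag{12}
$$

*Proof.* Lemma 2(b) gives $\delta u$ with $\|\delta u\|_\infty\le C\|x'-x\|$ and $E(x',u+\delta u)=y$. Thus $d(x',y)\le\int|u+\delta u|_U\,dt$, while $\int|u|_U\,dt=d(x,y)$. This proves (a).

For (b), let $\psi$ be a subgradient of $|\cdot|_U$ at some $a\ne0$. It satisfies $\|\psi\|\le(1-\eta^2)^{-1}\le1+2\eta^2$ and $\psi\cdot a\ge\|a\|$. Therefore
$$
\big\|\psi-a/\|a\|\big\|^2\le\|\psi\|^2-1\le4\eta^2. \tag{13}
$$

By the maximum principle, there is $\lambda\ne0$ with the following properties for $\psi(t)=H(t)^\top\lambda$. The vector $Tu(t)/d(x,y)$ maximizes $\psi(t)\cdot a$ over $a\in U$ for almost every $t$, and the maximum is constant in $t$. This constant is positive by Lemma 2(a), and we normalize it to one. Then $\psi(t)$ is a subgradient of $|\cdot|_U$ at $u(t)$.

Lemma 2(a) now gives $\|\lambda\|\le C$, so $\psi$ is $C$-Lipschitz. By (13), $u$ is within $3\eta$ of $\psi\,d(x,y)/T$. This yields $\int\|u-\bar u\|\,dt\le C(\eta+h)\le C\eta$.

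Since $\|u(t)\|\ge1/4$, (13) also shows that every subgradient at $u(t)+\delta u(t)$ is within $C\eta$ of $\psi(t)$. By convexity,
$$
|u+\delta u|_U\le|u|_U+\psi\cdot\delta u+C\eta\|\delta u\|.
$$
Set $\zeta=(D_xE)^\top\lambda$, so that $G(x)^\top\zeta=\psi(0)$. Expanding the identity $\lambda\cdot E(x',u+\delta u)=\lambda\cdot E(x,u)$ gives
$$
\int\psi\cdot\delta u\,dt=-\zeta\cdot(x'-x)+O(\|x'-x\|^2).
$$
Integrating the previous inequality proves (12). ∎

**Lemma 5.** *If $d(x,y)\le T-\kappa h$, then $y\in R(x)$. Here one can take $\kappa=C\eta$ if $U$ is $\eta$-round with $h\le\eta\le c$, and $\kappa=Ch$ if $U\in\{U_\square,U_\diamond\}$ and $T<\pi$.*

*Proof.* Suppose first that $d(x,y)<T/2$. Precede an optimal trajectory by an excursion to a state at distance $T/8$ and back, and slow the result down to last for time $T$. Lemma 3 applies with $\rho=1/4$, because $\int\|u-\bar u\|\,dt\le4T$.

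Otherwise, apply Lemma 3 to a slowed optimal input, with $\rho=\kappa h/T$. It suffices that $\int\|u-\bar u\|\,dt\le c\kappa/T$. In the round case, this follows from Lemma 4(b).

For $U_\square$ by [12], and for $U_\diamond$ by [13], any two poses in $\mathbb R^2\times S^1$ are joined by a time-optimal input with at most five constant pieces. Its heading change and the heading difference of $x$ and $y$ are congruent modulo $2\pi$. Both are at most $T<\pi$ in absolute value, so they coincide. The input is therefore optimal in $\mathbb R^3$ as well, and it satisfies $\int\|u-\bar u\|\,dt\le Ch$. ∎

**Lemma 6.** *In the setting of Lemma 5, let $\kappa\le1/4$. Let $s_k$ be the optimal path variable in (2) and $y_k=p(s_k)$. For all sufficiently large $w$ and all $0\le j\le k<K$,*
$$
d(x_j,y_k)>T-2\kappa h,\qquad T-2h\le d(x_{k+1},y_k)\le T-h. \tag{14}
$$

*Proof.* Choose $\delta\in(0,1)$ such that $d(p(s),p(s'))\le\kappa h$ whenever $|s-s'|\le\delta$. Let $w$ be so large that
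$$
w\big(V_o(1-s)-V_o(1-s-\delta)\big)>L\qquad\text{for all }s\in[0,1-\delta].
$$
Write $s_k^+=\min\{1,s_k+\delta\}$. Optimality and the definition of $K$ give
$$
p(s)\notin R(x_j)\qquad\text{for } j<K,\ s\ge s_j^+. \tag{15}
$$

The remainder of the plan at time $k$ shows that $d(x_{k+1},y_k)\le T-h$. Hence $p(s_k^+)\in R(x_{k+1})$ by Lemma 5. By (15), $s_{k+1}^+>s_k^+$ whenever $k+1<K$.

If $d(x_j,y_k)\le T-2\kappa h$ for some $j\le k<K$, then Lemma 5 gives $p(s_k^+)\in R(x_j)$, contradicting (15). The remaining bound follows from $d(x_k,x_{k+1})\le h$. ∎

### Proof of Theorem 1

The geometric properties of $P$ were shown in Section IV. We say that a plan *ends at* $t$ if $\chi(s)=t$. Its offset cost is then $w\varphi(t)$, where $\varphi(t)=V_o(1-\chi^{-1}(t))$ is strictly decreasing.

*Neighborhoods of the enforced motion.* Set $\epsilon_{n-1}=1$. For $k=n-2,\dots,0$, we choose $\delta_k\in(0,r_*/2)$ and $\epsilon_k>0$, independent of $\chi$ and of the costs, such that the following holds whenever $\|x-z_k\|\le\epsilon_k$.

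- (i) Every plan from $x$ ending at some $t\ge t_k-2\delta_k$ has $t\le t_k+\frac12$. Its first input is within $\frac12$ of $a_k$, and its next state is within $\epsilon_{k+1}$ of $z_{k+1}$.
- (ii) Some plan from $x$ ends at $t_k-\delta_k$.

Suppose that (i) failed for arbitrarily small $\delta_k$ and $\epsilon_k$. By compactness, a subsequence of violating plans would converge to a plan from $z_k$ ending at some $t\ge t_k$. By (8) and Lemma 1, this limit has $t=t_k$ and first input $a_k$. Plans close to it do not violate (i), a contradiction. We can thus fix $\delta_k$ and $\epsilon_k$ satisfying (i).

For (ii), apply $a_k$ from $z_k$ for time $h$, followed by $B$ for time $\tau-\delta_k$. This trajectory ends at $P(t_k-\delta_k)$ and has spread at least $\tau-\delta_k\ge T/8$. Slowed down to last for time $T$, its input lies in $(1-\rho)U$ with $\rho=\delta_k/T$.

The single switch occurs within $2\rho h$ of a sampling instant, so $\int\|u-\bar u\|\,dt\le C\rho h$. For $h$ small in terms of $T$ alone, Lemma 3 gives (ii) after decreasing $\epsilon_k$.

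*Part (a).* Suppose that
$$
w\big(\varphi(t_k-2\delta_k)-\varphi(t_k-\delta_k)\big)>L. \tag{16}
$$
By (ii), every optimal plan from the $\epsilon_k$-ball around $z_k$ then ends at some $t\ge t_k-2\delta_k$. By (i), the next state lies in the $\epsilon_{k+1}$-ball around $z_{k+1}$.

For large $w$, (16) holds for all $k\le n-2$, so the closed loop visits these balls in order. By (i), the target is not reachable from any ball with $k\le n-2$. Hence $K\ge n-1$, and (4) follows from (5). For $U_\square$, (i) also gives $|v_k|\ge\frac12$ during these $n-1$ steps, which proves the bound on the distance driven.

*Part (b).* We choose $\chi$ so that the robot starts the enforced motion only if $w$ is large enough to complete it. Let $\bar V=V_o(1)$ and
$$
L_0=\min\{\ell(x,u):\|x\|\le2T,\ u\in U,\ \|u\|\ge\tfrac12\}>0 .
$$
Finitely many strictly decreasing values of $\varphi$ in $(0,\bar V)$ can be prescribed by a piecewise linear $\chi$. First prescribe $\varphi(t_0+1)=\bar V/2$, and let $\chi^{-1}$ be affine on $[t_0+1,S]$. This determines $w_1>0$ such that (16) holds for $1\le k\le n-2$ and $w\ge w_1$.

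Choose $0<\Delta<\min\{\bar V/4,\ L_0/(2w_1)\}$ and set $w_2=4L/\Delta$. Choose $0<\Delta'\le\Delta/2$ so small that, for $\|x\|\le2T$ and $u\in U$,
$$
\ell(x,u)\le w_2\Delta'\quad\Longrightarrow\quad\|u\|\le\epsilon_0/(nh).
$$
Finally, prescribe
$$
\varphi(t_0-2\delta_0)=\bar V-\Delta',\qquad\varphi(t_0-\delta_0)=\bar V-\Delta,\qquad\varphi(t_0+\tfrac12)=\bar V-2\Delta .
$$

Let $w>0$ be arbitrary. Let $k_0\le\infty$ be the first step at which the chosen plan ends at some $t\ge t_0-2\delta_0$. If $w\ge w_2$, then (16) holds for $k=0$, so $k_0=0$. If $w<w_2$, then by (3) the stage costs of the plan at any step $k<k_0$ sum to at most $w_2\Delta'$.

In both cases, $\|x_k-z_0\|\le\epsilon_0$ for $k\le\min\{k_0,n\}$, and by (i) the target is not reachable at these steps. If $k_0\ge n$, we are done.

Otherwise, (i) applies to the plan at step $k_0$. Together with (3), it gives
$$
L_0+w(\bar V-2\Delta)\le V_N(x_{k_0})\le w\bar V .
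$$
Hence $w\ge L_0/(2\Delta)\ge w_1$. Since $\|x_{k_0+1}-z_1\|\le\epsilon_1$, the argument of part (a) applies from there on, and again $K\ge n-1$. ∎

### Proof of Theorem 2

Take $\eta$ and $h$ small enough for $\kappa\le1/4$, and take $w$ as in Lemma 6. Every closed-loop state lies within Euclidean distance $2T$ of the path. By comparing volumes, any family of these states with pairwise distances at least $r\in(0,1]$ has at most $C\nu(p)/r^3$ members.

*Part (b).* Let $j\le k<K$. If $\|x_j-x_{k+1}\|\le c$, then (14) and Lemma 4(a) give
$$
T-2\kappa h<d(x_j,y_k)\le T-h+C\|x_j-x_{k+1}\| .
$$
So the states up to step $K$ are pairwise at least $ch$ apart, and $K\le C\nu(p)/h^3$.

*Part (a).* Let $m=\lfloor\eta/h\rfloor$ and $\xi_k=\sum_{i<k}u_i\in\mathbb R^2$, where $u_i$ are the applied inputs. We show that the states $x_0,x_m,x_{2m},\dots$ up to step $K$ are separated by a distance independent of $h$.

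*Linearization.* For $k<K$, let $\zeta_k$ be the vector from Lemma 4(b) for the pair $(x_{k+1},y_k)$, and set $\psi_k=G(x_{k+1})^\top\zeta_k$. For $|j-k|\le m$, integrating (1) gives
$$
\big\|x_j-x_{k+1}-hG(x_{k+1})(\xi_j-\xi_{k+1})\big\|\le C\eta h|j-k-1| .
$$
Thus (12) and (14) imply
$$
d(x_j,y_k)\le T-h-h\,\psi_k\cdot(\xi_j-\xi_{k+1})+C\eta h|j-k-1|. \tag{17}
$$

Taking $j=k$ and using (14) yields $\psi_k\cdot u_k\ge1-C\eta$. Since $\|u_k\|\le1$ and $\|\psi_k\|\le1+2\eta^2$, we obtain $\|\psi_k-u_k\|\le C\sqrt\eta$. For small $\eta$, we also have $\|u_k\|\ge\frac12$. Substituting into (17), for $0<|j-k|\le m$,
$$
d(x_j,y_k)\le T-h\,u_k\cdot(\xi_j-\xi_k)+C\sqrt\eta\,h|j-k|. \tag{18}
$$

*The inputs cannot cancel.* Consider a window $j_0,\dots,j_1$ with $j_1=j_0+m\le K$. By (14) and (18), there is $\gamma=C\eta^{1/4}$ such that
$$
u_k\cdot(\xi_k-\xi_j)\ge-\gamma^2(k-j)\qquad\text{for } j_0\le j\le k<j_1 .
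$$
The error term is absorbed by adding time as a coordinate. The points $Z_k=(\xi_k,\gamma k)\in\mathbb R^3$ satisfy
$$
(Z_{k+1}-Z_k)\cdot(Z_k-Z_j)\ge0.
$$
Hence, for each $j$ in the window, $\|Z_k-Z_j\|$ is non-decreasing in $k\ge j$. This says that the reversed sequence is self-contracted.

By [7], [8], a self-contracted sequence in $\mathbb R^3$ has length at most an absolute constant times its diameter. Here the diameter is at most $2\|Z_{j_1}-Z_{j_0}\|$. So, for an absolute constant $\Gamma$,
$$
\frac m2\le\sum_{k=j_0}^{j_1-1}\|Z_{k+1}-Z_k\|\le\Gamma\big(\|\xi_{j_1}-\xi_{j_0}\|+\gamma m\big).
$$
For $\eta$ small enough that $\gamma\le1/(4\Gamma)$, it follows that $\|\xi_{j_1}-\xi_{j_0}\|\ge m/(4\Gamma)$.

*Separation from the entire past.* The identity
$$
\sum_{k=j_0}^{j_1-1}u_k\cdot(\xi_{j_1}-\xi_k)=\frac12\|\xi_{j_1}-\xi_{j_0}\|^2+\frac12\sum_{k=j_0}^{j_1-1}\|u_k\|^2
$$
shows that $u_k\cdot(\xi_{j_1}-\xi_k)\ge m/(32\Gamma^2)$ for some $k\in[j_0,j_1-1]$. Now fix $\eta$, depending only on $T$, so small that all previous requirements hold and (18) gives
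$$
d(x_{j_1},y_k)\le T-\frac{hm}{64\Gamma^2}.
$$
On the other hand, (14) gives $d(x_i,y_k)>T-2\kappa h$ for every $i\le j_0$. Since $hm\ge\eta/2$, the triangle inequality yields, for small $h$,
$$
d(x_i,x_{j_1})\ge\frac{hm}{64\Gamma^2}-2\kappa h\ge\frac{\eta}{256\Gamma^2}\qquad\text{for all } i\le j_0 .
$$

By (9), the states $x_0,x_m,x_{2m},\dots$ with index at most $K$ are therefore separated by a Euclidean distance depending only on $T$. There are at most $C\nu(p)$ of them, so $K\le C\nu(p)\,m\le C\nu(p)/h$. ∎
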